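# FAILURE OF THE LOWER SEMICONTINUOUS KAKUTANI–FAN–GLICKSBERG THEOREM AND SOLVABILITY OF QUASI VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower semicontinuous self-mapping of a compact convex set, with nonempty closed convex values, has a fixed point if the set is metrizable and lies in a locally convex space. We show that neither assumption can be dropped. The conclusion fails on every uncountable cube, and on the weak\* dual ball of every Banach space containing $\ell_1(\omega_1)$. For a metrizable compact convex set in a Hausdorff topological vector space, it holds if and only if the set embeds affinely in Hilbert space. In locally convex spaces it holds without metrizability when the values are finite-dimensional. Existence and nonexistence theorems for generalized quasi vector equilibrium problems follow.

*2020 Mathematics Subject Classification:* 47H10, 47H04, 49J40, 46A55, 54C60.

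*Key words and phrases:* Lower semicontinuity, Fixed point, Quasi vector equilibrium problem, Metrizability, Local convexity.

## 1. Introduction

Let $X$ be a nonempty compact convex subset of a real Hausdorff topological vector space, $Z$ a real topological vector space and $\mathbb P$ an index set. Suppose that the values of $C:\mathbb P\times X\to2^Z$ are proper convex cones with nonempty interior, and that $F:\mathbb P\times X\times X\to2^Z$ and $K:\mathbb P\times X\to2^X$ have nonempty values. We write $\operatorname{co}A$ and $\operatorname{cl}A$ for the convex hull and the closure of $A$.

Given $p\in\mathbb P$, the parametric generalized quasi vector equilibrium problem of Kimura and Yao [9] asks for $x\in K(p,x)$ with

$$\text{(PGQVEP)}\qquad F(p,x,y)\not\subset-\operatorname{int}C(p,x)\quad\text{for all }y\in K(p,x).$$

Its solution set is denoted by $\Omega(p)$. Requiring instead that $F(p,x,y)$ be disjoint from $-\operatorname{int}C(p,x)$ gives the solution set $\Phi(p)$ of the extended problem. Both sets lie in

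$$\mathcal F(p)=\{x\in X:x\in K(p,x)\},$$

so every existence theorem for these problems contains a fixed point theorem.

In [9, Theorem 3.4], the constraint mapping is the pointwise closure of a convex-valued mapping with open lower sections. Such a mapping is lower semicontinuous with closed convex values, and the Fan–Browder theorem gives it a fixed point on every $X$. In finite-dimensional and normed spaces, existence theory has been developed for constraints that are only lower semicontinuous and have a closed fixed point set; see [3, 5, 6]. Whether this is possible in the generality of [9] depends on the following question.

> Does every lower semicontinuous mapping $X\to2^X$ with nonempty closed convex values have a fixed point?

For upper semicontinuous mappings in locally convex spaces, the corresponding statement is the Kakutani–Fan–Glicksberg theorem. For lower semicontinuous mappings, Michael's selection theorem [12] gives a positive answer when $X$ is metrizable and the space is locally convex. Wu's fixed point theorem [15] retains both assumptions.

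Continuous selections may fail to exist for nonmetrizable ranges [4, 11], and selections without local convexity are studied in [7]. The absence of a selection does not decide the question, however. In a locally convex space there are always approximate fixed points: apply the Fan–Browder theorem to $x\mapsto(K(x)+N)\cap X$, where $N$ is an open convex neighborhood of zero. We know of no published answer to the question.

We answer it negatively and prove the following.

1. In a locally convex space, a counterexample exists on every $X$ that has a continuous affine image containing an uncountable cube (Theorem 3.2). This includes the set of finitely additive probabilities on $\mathbb N$.
2. Three further examples in locally convex spaces show that it does not suffice to assume that the mapping is affine, that its values are Hilbert cubes, or that $X$ is first countable (Theorems 3.3–3.5).
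3. In a locally convex space, a fixed point exists whenever all values are finite-dimensional (Theorem 4.1).
4. For metrizable $X$ in an arbitrary Hausdorff topological vector space, the answer is positive exactly when $X$ is affinely homeomorphic to a subset of $\ell_2$ (Theorem 5.2).

Section 6 applies these results to PGQVEP. We do not obtain an intrinsic description of all nonmetrizable sets for which the answer is positive.

## 2. Preliminaries

Compact convex sets are nonempty and lie in real Hausdorff topological vector spaces. Products carry the product topology, sets of measures carry the weak\* topology, and $\mathbb N=\{1,2,\dots\}$.

**Definition 2.1.** (Lower semicontinuity). A mapping $K:X\to2^Y$ is *lower semicontinuous* (l.s.c.) if $\{x:K(x)\cap V\ne\emptyset\}$ is open for every open $V\subset Y$. It has *open lower sections* if $\{x:y\in K(x)\}$ is open for every $y\in Y$.

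Lower semicontinuity is preserved by pointwise closures, convex hulls, compositions, finite products, convex combinations with continuous coefficients, and intersections with mappings of open graph. We use these elementary facts without comment.

**Definition 2.2.** (Property (L)). A compact convex set $X$ has *property (L)* if every l.s.c. mapping $K:X\to2^X$ with nonempty closed convex values has a fixed point.

**Definition 2.3.** (Affine mapping, see [9]). A mapping $K$ is *affine* if
$$K(\lambda x+(1-\lambda)y)=\lambda K(x)+(1-\lambda)K(y)$$
for all $x,y$ and $\lambda\in[0,1]$.

**Definition 2.4.** (Locally convex set). A compact convex set $X$ is *locally convex* if each of its points has a neighborhood base in $X$ consisting of convex sets.

**Lemma 2.1.** (Fan–Browder, [2]). *If $X$ is compact and convex, every $G:X\to2^X$ with nonempty convex values and open lower sections has a fixed point.*

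**Lemma 2.2.** (Lawson [10], Roberts [14]). *A locally convex compact convex set is affinely homeomorphic to a compact convex subset of a locally convex space.*

**Lemma 2.3.** (See [12, 15]). *A metrizable compact convex subset of a locally convex space is affinely homeomorphic to a subset of $\ell_2$ and has property (L).*

Indeed, countably many continuous linear functionals separate its points and give the embedding. Michael's theorem then gives a continuous selection, and Schauder's theorem gives a fixed point.

**Proposition 2.1.** *Property (L) passes to nonempty closed convex subsets.*

*Proof.* Let $Y\subset X$ be such a subset, and let $K:Y\to2^Y$ be as in Definition 2.2. Put $K(x)=Y$ for $x\in X\setminus Y$. The extension is l.s.c., and its fixed points lie in $Y$. ∎

## 3. Nonexistence of Fixed Points in Locally Convex Spaces

For a set $I$, let
$$\Delta(I)=\Big\{z\in[0,1]^I:\sum_{i\in I}z_i\le1\Big\}.$$
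This set is compact and convex, and each of its elements has countable support.

The first construction uses uncountably many copies of the familiar discontinuous shift without fixed points. Each copy may deviate from the shift at a cost, and all costs are paid from one budget. Lower semicontinuity concerns finitely many copies at a time, whereas a fixed point would require a positive payment for every copy.

**Theorem 3.1.** *Let $\Gamma$ be uncountable and $X=\Delta(\Gamma)\times\Delta(\mathbb N)^\Gamma$. There is a mapping $K:X\to2^X$ such that:*

(i) *$K$ has nonempty closed values and convex graph;*

(ii) *$K$ is l.s.c.;*

(iii) *$K$ has no fixed point.*

*Consequently $[0,1]^\Gamma$ does not have property (L).*

*Proof.* Put $W=\Delta(\mathbb N)$. For $u,v\in W$ define

$$\sigma u=\Big(1-\sum_nu_n,\ u_1,\ u_2,\dots\Big),\qquad c(u,v)=\sum_{n}\frac{u_n-v_{n+1}}n,$$

$$R(u)=\Big\{v\in W:\sum_nv_n=1,\ \ v_{n+1}\le u_n\text{ for all }n\Big\}.$$

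The map $\sigma$ has no fixed point, since a constant sequence cannot have sum one. The function $c$ is affine. It is continuous, since its series converges uniformly on $W\times W$.

The graph of $R$ is convex. Each $R(u)$ is closed by dominated convergence and contains $\sigma u$. For $v\in R(u)$ we have

$$c(u,v)\ge0,\quad\text{with equality if and only if }v=\sigma u.\tag{1}$$

We check that $R$ is l.s.c. Given $v\in R(u)$ and $N\in\mathbb N$, define $s_N(\tilde u)\in R(\tilde u)$ as follows. Its $(n+1)$-st coordinate is $\min\{v_{n+1},\tilde u_n\}$ for $1\le n\le N$ and zero for $n>N$. Its first coordinate makes the sum equal to one. Then $s_N$ is a continuous selection of $R$, and $s_N(u)\to v$ as $N\to\infty$. This proves lower semicontinuity.

Write points of $X$ as $(z,w)$ with $w=(w^\gamma)_{\gamma\in\Gamma}$, and put

$$K(z,w)=\big\{(y,v)\in X:\ v^\gamma\in R(w^\gamma)\text{ and }c(w^\gamma,v^\gamma)\le y_\gamma\text{ for all }\gamma\big\}.$$

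This set contains $(y,(\sigma w^\gamma)_\gamma)$ for every $y\in\Delta(\Gamma)$. Statement (i) follows from the properties of $R$ and $c$.

To prove (ii), let $(y,v)\in K(z,w)$, and let $V$ be a basic open neighborhood of $(y,v)$. It involves only indices in a nonempty finite set $J\subset\Gamma$. Let $y^0$ be the uniform probability vector on $J$. Moving $(y,v)$ slightly toward $(y^0,(\sigma w^\gamma)_\gamma)$, we may assume that
$$c(w^\gamma,v^\gamma)<y_\gamma\qquad(\gamma\in J).$$

Let $(\tilde z,\tilde w)$ be sufficiently close to $(z,w)$. For $\gamma\in J$, lower semicontinuity of $R$ and continuity of $c$ give $\tilde v^\gamma\in R(\tilde w^\gamma)$ as close to $v^\gamma$ as $V$ requires, with $c(\tilde w^\gamma,\tilde v^\gamma)<y_\gamma$. For $\gamma\notin J$ put $\tilde v^\gamma=\sigma\tilde w^\gamma$. Then $(y,\tilde v)\in K(\tilde z,\tilde w)\cap V$.

To prove (iii), suppose that $(z,w)\in K(z,w)$. Since $\Gamma$ is uncountable, $z_\gamma=0$ for some $\gamma$. By (1), $w^\gamma=\sigma w^\gamma$, which is impossible.

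Finally, $X$ is a closed convex subset of a cube with $|\Gamma|$ coordinates, so Proposition 2.1 applies. ∎

We next transfer this example to other sets. The inverse of a continuous affine surjection need not be l.s.c., so a lifting result is required. Its proof combines the classical device of an irreducible preimage with an averaging argument. A related use of minimality for copies of $\ell_1$ appears in [8].

**Proposition 3.1.** *Let $X$ be a compact convex subset of a locally convex space. Suppose that $\pi:X\to\mathbb R^\Gamma$ is continuous and affine, and that $\pi(X)\supset[-1,1]^\Gamma$. Then there is a closed convex set $Y\subset X$ such that*
$$L(t)=Y\cap\pi^{-1}(t)$$
*defines an l.s.c. mapping with nonempty values on $[-\frac12,\frac12]^\Gamma$.*

*Proof.* By compactness and Zorn's lemma, there is a minimal closed set $S\subset X$ with $\pi(S)=\{-1,1\}^\Gamma$. Put $Y=\operatorname{cl}\operatorname{co}S$. Then $\pi(Y)=[-1,1]^\Gamma$, so $L$ has nonempty values.

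For finite $J\subset\Gamma$ and $a\in[-1,1]^\Gamma$, write
$$[a]_J=\{u\in[-1,1]^\Gamma:u=a\text{ on }J\}.$$
We claim that

$$\pi(V)\text{ contains some }[a]_J\text{ whenever }V\subset Y\text{ has nonempty interior in }Y.\tag{2}$$

If $O$ is a nonempty open subset of $S$, minimality shows that $\pi(S\setminus O)$ is a proper closed subset of $\{-1,1\}^\Gamma$. Thus $\pi(O)$ contains a nonempty basic open subset of $\{-1,1\}^\Gamma$, and $\pi(\operatorname{cl}\operatorname{co}O)$ contains some $[a]_J$.

The interior of $V$ contains a finite convex combination $\sum\lambda_is_i$ of points of $S$. By local convexity, the $s_i$ have open neighborhoods $O_i$ in $S$ with $\sum\lambda_i\operatorname{cl}\operatorname{co}O_i\subset V$. Choose $[a_i]_J\subset\pi(\operatorname{cl}\operatorname{co}O_i)$ with a common finite $J$. Then $[\sum\lambda_ia_i]_J\subset\pi(V)$, which proves (2).

Fix $t\in[-\frac12,\frac12]^\Gamma$, $y\in L(t)$ and an open neighborhood $U$ of $y$ in $Y$. Choose a closed convex neighborhood $V\subset U$ of $y$ in $Y$. By compactness, there is an integer $m>8$ such that

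$$(1-\varepsilon)V+\varepsilon Y\subset U,\qquad\text{where }\varepsilon=8/m.\tag{3}$$

We choose finite sets $\emptyset=J_0\subset J_1\subset\dots\subset J_m$ and points $a_1,\dots,a_m\in[-1,1]^\Gamma$ with

$$[a_i]_{J_i}\subset\pi(V),\qquad |a_i-t|\le1/m\ \text{ on }J_{i-1},\qquad a_i=t\ \text{ off }J_i.$$

At step $i$, apply (2) to $\{v\in V:|\pi(v)-t|\le1/m\text{ on }J_{i-1}\}$. Enlarge the resulting finite set to contain $J_{i-1}$, and then redefine $a_i$ outside it.

Let $a=\frac1m\sum_i a_i$. Convexity of $\pi(V)$ gives $[a]_{J_m}\subset\pi(V)$. In each coordinate, at most one $a_i$ differs from $t$ by more than $1/m$, and that difference is at most $2$. Hence $\|a-t\|_\infty\le3/m$.

Now let $\tilde t\in[-\frac12,\frac12]^\Gamma$ satisfy $|\tilde t-t|<1/m$ on $J_m$. Let $u$ equal $a$ on $J_m$ and $\tilde t$ elsewhere. Then $u\in\pi(V)$ and $\|\tilde t-u\|_\infty\le\varepsilon/2$. Therefore

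$$u'=\tilde t+\frac{1-\varepsilon}{\varepsilon}(\tilde t-u)\in[-1,1]^\Gamma=\pi(Y).$$

Since $\tilde t=(1-\varepsilon)u+\varepsilon u'$, inclusion (3) shows that $L(\tilde t)$ meets $U$. ∎

**Theorem 3.2.** *Let $X$ be a compact convex subset of a locally convex space. Suppose that, for some uncountable $\Gamma$, there is a continuous affine map $\pi:X\to\mathbb R^\Gamma$ with $\pi(X)\supset[-1,1]^\Gamma$. Then $X$ does not have property (L).*

*Proof.* By Theorem 3.1, the cube $H=[-\frac12,\frac12]^\Gamma$ carries an l.s.c. mapping $K_0$ with nonempty closed convex values and no fixed point. Let $r:\mathbb R^\Gamma\to H$ be coordinatewise truncation. With $Y$ and $L$ from Proposition 3.1, put

$$K(x)=L\big(K_0(r\pi x)\big)=Y\cap\pi^{-1}\big(K_0(r\pi x)\big).$$

The first expression shows that $K$ is l.s.c. with nonempty values. The second shows that its values are closed and convex. If $x\in K(x)$, then $\pi x\in H$ and $\pi x\in K_0(\pi x)$, a contradiction. ∎

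**Corollary 3.1.** *None of the following sets has property (L):*

(i) *a product of uncountably many compact convex subsets of locally convex spaces, each with at least two points;*

(ii) *the weak\* compact unit ball of $E^*$, where the Banach space $E$ contains an isomorphic copy of $\ell_1(\omega_1)$;*

(iii) *the set of finitely additive probabilities on all subsets of $\mathbb N$.*

*In particular, $[0,1]^\Gamma$ has property (L) if and only if $\Gamma$ is countable.*

*Proof.* In (i), map each factor affinely and continuously onto $[-1,1]$.

In (ii), choose $(e_\gamma)_{\gamma<\omega_1}$ with $\|\sum a_\gamma e_\gamma\|\ge\sum|a_\gamma|$ for all finite sums. By the Hahn–Banach theorem, the image of the ball under $x^*\mapsto(x^*(e_\gamma))_\gamma$ contains the cube.

In (iii), take an uncountable independent family $(A_\gamma)$ of subsets of $\mathbb N$, and put $\pi(\mu)=(2\mu(A_\gamma)-1)_\gamma$. Ultrafilters realize all vertices of the cube, so the compact convex image is the whole cube.

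Theorem 3.2 applies in each case. The last assertion also uses Lemma 2.3. ∎

The lower semicontinuity theorems of [9] assume that the constraint mapping is affine. This assumption does not restore fixed points.

**Theorem 3.3.** *Let $X$ be the set in Theorem 3.1 and $P(X)$ the set of Radon probability measures on $X$. There is an affine l.s.c. mapping $\widehat K:P(X)\to2^{P(X)}$ with nonempty closed convex values and no fixed point.*

*Proof.* Let $K$ be the mapping of Theorem 3.1. For continuous $g:X\to\mathbb R$, the function $h_g(x)=\max_{K(x)}g$ is bounded and lower semicontinuous. Put

$$p_\mu(g)=\int h_g\,d\mu,\qquad \widehat K(\mu)=\{\nu\in P(X):\nu(g)\le p_\mu(g)\text{ for all continuous }g\}.$$

The functional $p_\mu$ is sublinear and satisfies $p_\mu(g)\le\max g$. Thus every linear functional below it is a probability measure. By the Hahn–Banach theorem, $\widehat K(\mu)$ is a nonempty compact convex set with support function $p_\mu$. Since $p_\mu$ is affine in $\mu$, so is $\widehat K$.

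Suppose that $\widehat K$ is not l.s.c. Then there are $\nu\in\widehat K(\mu)$, a continuous $\mathbf g:X\to\mathbb R^m$, $\varepsilon>0$ and a net $\mu_\alpha\to\mu$ such that
$$|\nu'(\mathbf g)-\nu(\mathbf g)|\ge\varepsilon\qquad\text{for all }\nu'\in\widehat K(\mu_\alpha).$$
Separation in $\mathbb R^m$ gives unit vectors $e_\alpha$ with $p_{\mu_\alpha}(e_\alpha\cdot\mathbf g)\le\nu(e_\alpha\cdot\mathbf g)-\varepsilon$. Pass to a subnet with $e_\alpha\to e$. The quantity $p_\mu(g)$ is lower semicontinuous in $\mu$ and $1$-Lipschitz in $g$. Hence $p_\mu(e\cdot\mathbf g)\le\nu(e\cdot\mathbf g)-\varepsilon$, contrary to $\nu\in\widehat K(\mu)$.

Finally, suppose that $\mu\in\widehat K(\mu)$, and let $x$ be the barycenter of $\mu$. The measure $\mu$ is the limit of a net of finitely supported probabilities $\mu_\alpha$ with the same barycenter [1, Proposition I.2.3]. If $g$ is continuous and affine, then $h_g$ is concave, because $K$ has convex graph. Therefore

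$$g(x)=\mu(g)\le\int h_g\,d\mu\le\liminf_\alpha\int h_g\,d\mu_\alpha\le h_g(x).$$

By separation, $x\in K(x)$, a contradiction. ∎

The next two theorems use a diagonal argument on the Hilbert cube $Q=[-1,1]^{\mathbb N}$.

**Proposition 3.2.** *There are functions $g_q:[-1,1]\times Q\to[-1,1]$, indexed by $q\in Q$, such that:*

(i) *$g_q(r,\cdot)$ is continuous and affine for every $r$;*

(ii) *$g_q(r,q)\ne r$ for every $r$;*

(iii) *given a finite set $S\subset Q$, numbers $r_q\in[-1,1]$ for $q\in S$, and $t\in Q$, every neighborhood of $t$ contains a point $\tilde t$ such that, for all $q\in S$, the function $g_q(\cdot,\tilde t)$ is continuous and $g_q(r_q,\tilde t)=g_q(r_q,t)$.*

*Proof.* Choose infinite sets $A_q=\{n_q(1)<n_q(2)<\cdots\}\subset\mathbb N$, $q\in Q$, with pairwise finite intersections. The branches of the binary tree provide such a family. Choose signs $\epsilon_{q,n}\in\{-1,1\}$ with $\epsilon_{q,n}q_n\le0$.

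The functions $\lambda_k(r)=\max\{0,1-|k-1/r|\}$, $k\in\mathbb N$, form a locally finite partition of unity on $(0,1]$. Put

$$g_q(r,t)=\begin{cases}1,&r\le0,\\[2pt] \sum_k\lambda_k(r)\,\epsilon_{q,n_q(k)}\,t_{n_q(k)},&r>0.\end{cases}$$

Statement (i) is clear. Statement (ii) holds because $g_q(r,q)$ equals $1$ for $r\le0$ and is nonpositive for $r>0$.

For (iii), take $N$ so large that the sets $A_q$, $q\in S$, are disjoint beyond $N$, and that each $g_q(r_q,\cdot)$, $q\in S$, depends only on the first $N$ coordinates. Put $\tilde t_n=\epsilon_{q,n}$ if $n>N$ and $n\in A_q$ for some $q\in S$. Put $\tilde t_n=t_n$ otherwise.

For $q\in S$ we have $g_q(r,\tilde t)=1$ for all small $r>0$, so $g_q(\cdot,\tilde t)$ is continuous. Its value at $r_q$ is unchanged. Finally, $\tilde t\to t$ as $N\to\infty$. ∎

**Theorem 3.4.** *The cube $X=Q\times[-1,1]^Q$ carries an l.s.c. mapping without fixed points whose values are convex and affinely homeomorphic to $Q$.*

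*Proof.* Put
$$K(t,w)=\big\{\big(s,(g_q(w_q,s))_{q\in Q}\big):s\in Q\big\}.$$
Each value is the graph of a continuous affine map on $Q$. A basic open set involves only finitely many indices $q$, so Proposition 3.2(iii) shows that $K$ is l.s.c. A fixed point $(t,w)$ would satisfy $w_t=g_t(w_t,t)$, contrary to Proposition 3.2(ii). ∎

**Theorem 3.5.** *There is a first countable compact convex subset of a locally convex space that does not have property (L).*

*Proof.* Fix a compatible metric $d$ on $Q$, with closed balls $B(q,r)$. Let $M$ be the compact metrizable set of positive measures on $Q$ of mass at most one. Let $X$ consist of all $(t,\nu,m,w)\in Q\times M\times M\times[-1,1]^Q$ such that

$$|w_q|\le\nu(B(q,r))+\frac{m(\{q\})}{r}\qquad\text{for all }q\in Q,\ r>0.\tag{4}$$

The measure of a fixed closed set is affine and upper semicontinuous on $M$. Hence $X$ is compact and convex.

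By (4), $w_q=0$ unless $q$ is an atom of $\nu$ or $m$. Each point of $X$ is therefore singled out by its first three components and countably many coordinates of $w$. Thus every point is a $G_\delta$, and compactness implies first countability.

For $x=(t,\nu,m,w)\in X$, let $K(x)$ consist of all $(s,\delta_t,m',v)$ in the same product space such that

$$d(q,t)|v_q|\le m'(\{q\})\quad\text{for all }q\in Q,\qquad v_t=g_t(w_t,s).\tag{5}$$

This set is nonempty, closed and convex. Considering separately $d(q,t)\le r$ and $d(q,t)>r$ shows that it lies in $X$. By Proposition 3.2(ii), $K$ has no fixed point.

To prove lower semicontinuity, let $y=(s,\delta_t,m',v)\in K(x)$. Let $V$ be a basic open neighborhood of $y$ that restricts $v$ only on a finite set $S$ containing $t$. We modify $y$ within $K(x)\cap V$ in three steps.

- Set $v=0$ outside $S$.
- Move slightly toward the point of $K(x)$ with the same $s$, with $m'$ the uniform probability on $S$, and with $v$ vanishing off $t$. The inequalities in (5) become strict for $q\in S$.
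- Use Proposition 3.2(iii) to change $s$ slightly, so that $g_t(\cdot,s)$ is continuous and its value at $w_t$ is unchanged.

Let $\tilde x=(\tilde t,\tilde\nu,\tilde m,\tilde w)$ be sufficiently close to $x$. Then $\tilde t\notin S\setminus\{t\}$, and the strict inequalities persist with $\tilde t$ in place of $t$. Obtain $\tilde v$ from $v$ by setting its $\tilde t$-coordinate equal to $g_{\tilde t}(\tilde w_{\tilde t},s)$. Then $(s,\delta_{\tilde t},m',\tilde v)\in K(\tilde x)$.

This point also lies in $V$. If $\tilde t\ne t$, the changed coordinate is unrestricted. If $\tilde t=t$, we use the continuity of $g_t(\cdot,s)$. ∎

## 4. Existence of Fixed Points for Finite-Dimensional Values

Theorem 3.4 shows that metrizability of the individual values is not enough. We now prove that finite dimension is enough. The values need not be closed, and their dimensions need not be bounded.

**Theorem 4.1.** *Let $X$ be a compact convex subset of a locally convex space $E$. Suppose that $K:X\to2^X$ satisfies:*

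(i) *$K$ is l.s.c.;*

(ii) *every $K(x)$ is nonempty, convex and finite-dimensional.*

*Then $K$ has a fixed point.*

*Proof.* Suppose that it has none. Affine independence is an open condition, so the sets
$$A_k=\{x:\dim K(x)\le k\},\qquad k\ge-1,$$
are closed. They cover $X$, and $A_{-1}=\emptyset$.

Call $G:X\to2^X$ *admissible* if it has open graph and convex values, and $K(x)\cap G(x)\ne\emptyset$ for every $x$. Let $D(G)$ be the set of $x$ for which $(x,x)$ lies in the closure of the graph of $G$. For admissible $G$, this set is compact, and it is nonempty by Lemma 2.1.

Starting from $G_{-1}\equiv X$, we construct decreasing admissible mappings $G_k$ with
$$D(G_k)\cap A_k=\emptyset.\tag{6}$$
This gives a contradiction, because the nested nonempty compact sets $D(G_k)$ have a common point.

Suppose that $G_{k-1}$ is given. Put $K'=K\cap G_{k-1}$ and $B=A_k\cap D(G_{k-1})$. If $B$ is empty, take $G_k=G_{k-1}$. Assume that it is not. The mapping $K'$ is l.s.c., and $K'(x)$ is a nonempty relatively open convex subset of $K(x)$. By (6) for $k-1$, we have $\dim K'(x)=k$ on the compact set $B$.

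First we find a continuous selection of $K'$ on $B$. Fix $b\in B$ and affinely independent points $y_0,\dots,y_k\in K'(b)$. Choose a continuous linear map $\Lambda:E\to\mathbb R^k$ for which the $\Lambda y_i$ are affinely independent, and let $c$ be their barycenter. There are open neighborhoods $V_i$ of $y_i$ such that, for all $y_i'\in V_i$, the $\Lambda y_i'$ are the vertices of a $k$-simplex containing $c$. The barycentric coordinates $\beta_i(y')$ of $c$ depend continuously on $y'=(y_0',\dots,y_k')$.

For $x\in B$ near $b$, the set $K'(x)$ meets every $V_i$. Since its dimension is $k$, the map $\Lambda$ is injective on it. Hence the point
$$s_b(x)=\sum_i\beta_i(y')y_i',\qquad y_i'\in K'(x)\cap V_i,$$
does not depend on the choice of $y'$. The mapping $s_b$ is single-valued and l.s.c., and so it is continuous. A partition of unity on $B$ combines these local selections into a continuous selection $s:B\to X$ of $K'$.

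Next we define $G_k$. Since $s(x)\ne x$ on $B$, there is an open convex symmetric neighborhood $N$ of zero with
$$x\notin s(x)+3N\qquad(x\in B).\tag{7}$$
Each $b\in B$ has an open neighborhood $U_b$ in $X$ such that $K'(x)$ meets $s(b)+N$ for $x\in U_b$, and $s(b)\in s(x)+N$ for $x\in U_b\cap B$.

Choose $U_{b_1},\dots,U_{b_m}$ covering $B$. Let $\lambda_0,\dots,\lambda_m$ be a partition of unity on $X$ with supports in $X\setminus B,U_{b_1},\dots,U_{b_m}$, respectively. Put

$$H(x)=\lambda_0(x)X+\sum_{i=1}^m\lambda_i(x)s(b_i)+N,\qquad G_k=G_{k-1}\cap H.$$

The mapping $H$ has open graph and convex values. Convexity of $K'(x)$ shows that $H(x)$ meets $K'(x)$. Thus $G_k$ is admissible.

If $x\in D(G_k)\cap A_k$, then $x\in B$, and $\lambda_0$ vanishes near $x$. Therefore
$$x\in\sum_{i=1}^m\lambda_i(x)s(b_i)+\operatorname{cl}N\subset s(x)+3N,$$
contrary to (7). This proves (6). ∎

## 5. Necessity of Local Convexity

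Lemma 2.1 holds in every Hausdorff topological vector space. In contrast, Theorem 4.1 fails on every first countable compact convex set that is not locally convex.

**Theorem 5.1.** *Let $X$ be a first countable compact convex set that is not locally convex. Then there is an l.s.c. mapping $K:X\to2^X$ without fixed points whose values are nonempty polytopes.*

*Proof.* Some $y_0\in X$ has an open neighborhood $U$ containing no convex neighborhood of $y_0$. Let $(U_k)$ be a decreasing neighborhood base at $y_0$. Choose finite sets $V_k\subset U_k$ and points $b_k\in\operatorname{co}V_k\setminus U$. A first countable compact space is sequentially compact, so we may assume that $b_k\to x_0\ne y_0$.

The set $X$ is infinite-dimensional, since it is not locally convex. We may therefore enlarge $V_k$ within $U_k$ so that $\dim\operatorname{co}V_k\ge2$. The complement of a line is dense in such a polytope. Move the $b_k$ successively within $\operatorname{co}V_k$, keeping $b_k\to x_0$, so that $b_1\ne x_0$ and $b_{k+1}$ is off the line through $x_0$ and $b_k$.

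Let $\rho:[1,\infty)\to X$ be the piecewise affine path with $\rho(k)=b_k$. It avoids $x_0$ and converges to $x_0$.

Put $X_0=X\setminus\{x_0\}$. By first countability and compactness, there is a continuous $d:X\to[0,1]$ vanishing only at $x_0$. The function
$$\theta_0(r)=\sup\big(\{1\}\cup\{t:d(\rho(t))\ge r\}\big)$$
is finite and nonincreasing on $(0,1]$. Choose a continuous $\theta>\theta_0$ with $\theta(r)\ge1/r$, and define on $X_0$
$$\tau=\theta\circ d,\qquad f=\rho\circ\tau.$$
Then $\tau(x)\to\infty$ as $x\to x_0$. Also $\tau(\rho(t))>t$ for every $t$, so $f(x)\ne x$ on $X_0$.

Put
$$V(x)=\bigcup_{|k-\tau(x)|<1}V_k,\qquad C_k=\operatorname{co}(V_1\cup\dots\cup V_k),$$
$$A=\bigcup_k\{x\in X_0\cap C_k:\tau(x)\ge k-1\}.$$
The mapping $V$ has finite values and open lower sections, and $f(x)\in\operatorname{co}V(x)$. The union defining $A$ is locally finite in $X_0$, so $A$ is closed in $X_0$.

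Fix any inner product on the algebraic linear span of $\bigcup_kV_k$. Near each point of $X_0$, both $A$ and the values of $f$ lie in a single polytope $C_k$. Hence, for each $y\in\bigcup_kV_k$, the function $x\mapsto\langle y-x,f(x)-x\rangle$ is continuous on $A$. Define

$$T(x)=\begin{cases}\{y\in V(x):\langle y-x,f(x)-x\rangle>0\},&x\in A,\\ V(x),&x\in X_0\setminus A.\end{cases}$$

This mapping has open lower sections. Its values are nonempty, because $f(x)\in\operatorname{co}V(x)$ and $f(x)\ne x$.

Put $K(x)=\operatorname{co}T(x)$ on $X_0$ and $K(x_0)=\{y_0\}$. Then $K$ is l.s.c. on $X_0$. It is also l.s.c. at $x_0$: for each $j$, we have $T(x)\subset U_j$ for all $x\in X_0$ close enough to $x_0$.

The point $x_0$ is not fixed. If $x\in X_0$ were fixed, then $x\in C_k$ for some $k<\tau(x)+1$, and so $x\in A$. Write $x$ as a convex combination of points of $T(x)$. Averaging their defining inequalities gives $0>0$, a contradiction. ∎

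**Theorem 5.2.** *For a first countable compact convex set $X$, the following are equivalent:*

(i) *$X$ is locally convex;*

(ii) *every l.s.c. mapping $X\to2^X$ with nonempty finite-dimensional convex values has a fixed point.*

*If $X$ is metrizable, they are also equivalent to each of the following:*

(iii) *$X$ has property (L);*

(iv) *$X$ is affinely homeomorphic to a compact convex subset of $\ell_2$.*

*Proof.* Lemma 2.2 and Theorem 4.1 show that (i) implies (ii). By Theorem 5.1, each of (ii) and (iii) implies (i). For metrizable $X$, Lemmas 2.2 and 2.3 give (i) ⇒ (iv) ⇒ (iii). ∎

**Remark 1.** By Theorem 3.5, first countability cannot replace metrizability in the implication (i) ⇒ (iii).

**Example 1.** Roberts [13] constructed a metrizable compact convex set without extreme points. By Lemma 2.2 and the Krein–Milman theorem, it is not locally convex. It therefore carries a polytope-valued l.s.c. mapping without fixed points.

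## 6. Solvability of PGQVEP

We now return to the equilibrium problem. Condition (iv) below is the Type I $C$-diagonal quasiconcavity of [9]. For the extended problem it becomes Type II.

**Theorem 6.1.** *Let $X$ be a compact convex subset of a locally convex space. Fix $p\in\mathbb P$ and put*
$$T(x)=\{y\in X:F(p,x,y)\subset-\operatorname{int}C(p,x)\}.$$
*Assume that:*

(i) *$K(p,\cdot)$ is l.s.c. with nonempty closed convex values;*

(ii) *$\mathcal F(p)$ is closed;*

(iii) *$T$ has open graph;*

(iv) *$x\notin\operatorname{co}T(x)$ for every $x\in X$;*

(v) *either $X$ has property (L), or every $K(p,x)$ is finite-dimensional.*

*Then $\Omega(p)\ne\emptyset$. Moreover, $\Phi(p)\ne\emptyset$ if the same conditions hold with*
$$T(x)=\{y\in X:F(p,x,y)\cap(-\operatorname{int}C(p,x))\ne\emptyset\}.$$

*Proof.* Write $K(x)=K(p,x)$. In either case, suppose that there is no solution. Then $K(x)\cap T(x)\ne\emptyset$ for every $x\in\mathcal F(p)$.

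By (i)–(iii) and compactness, there are open sets $U_1,\dots,U_m$ covering $\mathcal F(p)$ and relatively open convex sets $V_1,\dots,V_m\subset X$ such that
$$K(x)\cap V_i\ne\emptyset\quad\text{and}\quad\operatorname{cl}V_i\subset T(x)\qquad(x\in U_i).$$
Take a partition of unity $\lambda_0,\dots,\lambda_m$ with supports in $X\setminus\mathcal F(p),U_1,\dots,U_m$, respectively. Omitting terms with zero coefficient, put

$$K^*(x)=\lambda_0(x)K(x)+\sum_{i=1}^m\lambda_i(x)\operatorname{cl}\big(K(x)\cap V_i\big).$$

This mapping is l.s.c., and $K^*(x)$ is a nonempty compact convex subset of $K(x)$. By (v) and Theorem 4.1, it has a fixed point $x$. Then $x\in\mathcal F(p)$, so $\lambda_0(x)=0$ and $x\in\operatorname{co}T(x)$. This contradicts (iv). ∎

Without property (L), solutions can fail to exist even when feasible points exist and the criterion is scalar and linear.

**Theorem 6.2.** *Let $X$ be a compact convex set without property (L). Then there is a problem on $X$ satisfying conditions (i)–(iv) of Theorem 6.1 with $\Omega(p)=\Phi(p)=\emptyset$. On $X\times[0,1]$ there is such a problem for which, in addition:*

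(i) *$\mathcal F(p)$ is nonempty, compact and convex;*

(ii) *$Z=\mathbb R$, $C\equiv[0,\infty)$, and $F$ is single-valued, continuous and linear.*

*Proof.* Let $K_0$ witness the failure of (L). For the first assertion take $K=K_0$, $F\equiv\{0\}$ and $C\equiv[0,\infty)$.

For the second, let $K_1(x,t)=X$ for $t<1$ and $K_1(x,1)=K_0(x)$. Put

$$K(p,(x,t))=K_1(x,t)\times[\min\{2t,1\},1],\qquad F(p,(x,t),(y,s))=\{t-s\}.$$

The constraint mapping is l.s.c. with nonempty closed convex values, and $\mathcal F(p)=X\times\{0\}$. We have $T(x,t)=\{(y,s):s>t\}$, so conditions (iii) and (iv) of Theorem 6.1 hold. At every feasible point $(x,0)$, the choice $s=1$ is allowed and gives the value $-1$. Hence there is no solution. ∎

The next result follows from Theorems 5.2, 6.1 and 6.2 and Corollary 3.1.

**Corollary 6.1.** *Consider the statement that every PGQVEP on $X$ satisfying conditions (i)–(iv) of Theorem 6.1 has a solution.*

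(i) *For a metrizable compact convex set $X$, it holds if and only if $X$ is affinely homeomorphic to a subset of $\ell_2$.*

(ii) *For $X=[0,1]^\Gamma$, it holds if and only if $\Gamma$ is countable.*
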